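# Minimax Rates of Multi-Dividing Ontology Learning over VC-Major Classes in the Two-Sample Setting

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Two-sample multi-dividing ontology learning maximizes the AUC over $k$ rates minus $\lambda$ times the AUC gap between two groups. Suppose that the function space is VC-major of dimension $\Gamma$, that each rate has at least $m$ samples, and that each rate–group cell has probability at least $\varepsilon\ge 3/m$. At fixed confidence, we reduce the bound of Zhu and Hua on the normalized excess risk from order $(1+\lambda)\varepsilon^{-2}\sqrt{\Gamma/m}$ to
$$\sqrt{\frac{\Gamma}{km}}+\lambda\min\Big\{1,\sqrt{\frac{\Gamma}{k^2\varepsilon m}}\Big\}.$$
For equal sample sizes and every class with $\Gamma\ge4$, this order, truncated at one, is minimax optimal. Under the same conditions, we determine the minimax rate of learners that return mixtures as a function of the largest gap $s$ in the class, for $s$ below a universal constant. For vector spaces and binary-valued classes we also determine the rate of learners that return one function. It can be larger by a factor of order $\sqrt\Gamma$.

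**INDEX TERMS** Ontology, multi-dividing ontology learning, AUC, minimax rate, VC-major class.

## I. INTRODUCTION TO ONTOLOGY LEARNING

An ontology organizes the concepts of a field into a graph. Ontology learning assigns a score to each vertex, so that concepts can be compared through their scores. When the graph is a tree, its main branches form ordered classes, called rates, and multi-dividing learning seeks a score that respects their order.

The statistical behavior of such scores has been studied from several directions. Gao and Farahani [1] gave generalization bounds for multi-dividing algorithms with convex losses, and a Rademacher analysis appears in [2]. Agarwal *et al.* [3] and Clémençon *et al.* [4] developed the theory of empirical AUC maximization. Clémençon *et al.* [5] extended it to two-sample rank statistics. Yang *et al.* [6] obtained imbalance-aware bounds for multiclass AUC with one score per class and surrogate losses.

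Two works are closest to ours. Vogel *et al.* [7] bounded the excess risk of the AUC penalized by the gap between two groups, for $k=2$. Zhu and Hua [8] treated $k$ rates. After division by $\binom k2$, their Theorem 1 gives, with probability $1-\delta$, a bound of order
$$\frac1{\varepsilon^2}\Big[(1+\lambda)\sqrt{\frac\Gamma m}+(\lambda+\varepsilon)\sqrt{\frac{\log(1/\delta)}m}\Big]. \tag{1}$$
The bound of [7] has the same factor $\varepsilon^{-2}$.

Related questions arise in fair classification. Woodworth *et al.* [9] proved bounds with square-root dependence on the smallest cell probability. They also introduced training under a relaxed constraint followed by a correction on fresh data. Agarwal *et al.* [10] used mixtures of classifiers to meet constraints. Cotter *et al.* [11] extended the two-dataset method to general constraints with a feasibility margin. Zeng *et al.* [12] studied minimax classification under a bound on demographic disparity.

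This article has three results. Theorem 1 improves (1) for the same estimator, assuming $\varepsilon m\ge3$. For $\lambda\ge1$ the gain has order at least $k\varepsilon^{-3/2}\ge k^{5/2}$. Theorem 2 gives learners that adapt to the size of the gap between the groups, using ideas from [9]–[11]. Theorem 3 gives matching lower bounds, with universal constants, under the restrictions listed in the abstract.

## II. SETTING OF THE ONTOLOGY ALGORITHM

### A. ONTOLOGY SAMPLES AND ONTOLOGY FUNCTIONS

Let $V$ be the vertex space and $k\ge2$. Let $P$ be the law of a triple $(v,Y,Z)\in V\times\{1,\dots,k\}\times\{0,1\}$, where $Y$ is the rate and $Z$ is the group. As in [8], all laws considered satisfy
$$\min_{a,z}P\{Y=a,Z=z\}\ge\varepsilon,\qquad 0<\varepsilon\le\frac1{2k}. \tag{2}$$
Write $\mathcal D_a$ for the law of $v$ given $Y=a$, and $\mathcal D_a^z$ for its law given $Y=a,Z=z$. Set $\pi_a^z=P\{Z=z\mid Y=a\}$.

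The samples $S_1,\dots,S_k$ are independent, and $S_a$ consists of $n_a$ independent copies of $(v,Z)$ given $Y=a$. Put $m=\min_an_a$. We assume $\varepsilon m\ge3$. This costs nothing in comparison with (1), which beats the trivial order $1+\lambda$ only when $\varepsilon^4m$ is large.

The space $\mathcal F$ of ontology functions $f:V\to\mathbb R$ is VC-major of dimension $\Gamma$. That is, the sets $\{f>t\}$, with $f\in\mathcal F$ and $t\in\mathbb R$, have VC-dimension $1\le\Gamma<\infty$. Points, functions, suprema and selections are assumed measurable. The letters $C,c$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

### B. MULTI-DIVIDING AUC CRITERION

Let $\phi(x)=\mathrm I(x>0)+\frac12\mathrm I(x=0)$. For finite measures $\nu,\nu'$ set
$$B_f(\nu,\nu')=\iint\phi(f(v)-f(v'))\,\nu(dv)\,\nu'(dv').$$
The normalized overall and within-group criteria are
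$$A(f)=\binom k2^{-1}\sum_{a<b}B_f(\mathcal D_a,\mathcal D_b),\qquad A^z(f)=\binom k2^{-1}\sum_{a<b}B_f(\mathcal D_a^z,\mathcal D_b^z).$$
Define
$$\Delta=A^0-A^1,\qquad L=A-\lambda|\Delta|\quad(\lambda>0),\qquad \mathcal E(f)=\sup_{\mathcal F}L-L(f).$$
The objective $R_\lambda$ of [8] is $\binom k2L$. Hats denote the same quantities computed from empirical measures. A pair involving an empty cell is given the value $1/2$.

A *mixture* is a finitely supported probability $Q$ on functions. We define $A(Q)$ and $\Delta(Q)$, and their empirical versions, by averaging over $Q$. Then $L(Q)=A(Q)-\lambda|\Delta(Q)|$ and $\mathcal E(Q)=\sup_{\mathcal F}L-L(Q)$. Thus the penalty applies to the average gap, as do the constraints in [10].

## III. THEORETICAL ANALYSIS IN THE TWO-SAMPLE SETTING

Fix $0<\delta\le1/8$, put $\ell=\log(1/\delta)\ge2$, and set
$$\rho=\sqrt{\frac{\Gamma+\ell}{km}},\qquad \tau=\sqrt{\frac{\Gamma+\ell}{k^2\varepsilon m}},\qquad \tau_0=\sqrt{\frac{\ell}{k^2\varepsilon m}}.$$
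We begin with the estimator of [8].

**Theorem 1:** In the setting of Section II, with probability at least $1-\delta$, every maximizer $\widehat f$ of $\widehat L$ over $\mathcal F$ satisfies
$$\mathcal E(\widehat f)\le C\big(\rho+\lambda\min\{1,\tau\}\big).$$
The same holds if $\phi$ is replaced, in both $L$ and $\widehat L$, by any nondecreasing function from $\mathbb R$ to $[0,1]$.

*Proof of Theorem 1.* The main point is to compare whole blocks of rates, so that the dimension is not charged separately to each pair.

*Step 1: fixed sample sizes.* Let $J\subseteq\{1,\dots,k\}$. For $a\in J$, let $\widehat\nu_a$ be the empirical measure of $N_a\ge1$ draws $X_{ai}$ from a probability $\nu_a$, all draws being independent. For $I\subseteq J$ set
$$\nu_I=\sum_{a\in I}\nu_a,\quad \widehat\nu_I=\sum_{a\in I}\widehat\nu_a,\quad H_I=\sum_{a\in I}\frac1{N_a},\quad T_I=\sup_{f,t}|(\widehat\nu_I-\nu_I)\{f>t\}|.$$
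We claim that, for $x>0$, with probability at least $1-e^{-x}$,
$$\Phi:=\sup_{f\in\mathcal F}\Big|\sum_{a<b,\ a,b\in J}\big(B_f(\widehat\nu_a,\widehat\nu_b)-B_f(\nu_a,\nu_b)\big)\Big|\le Ck\sqrt{(\Gamma+x)H_J}. \tag{3}$$

For every probability $\omega$, a class of sets of VC-dimension $\Gamma$ has $L_2(\omega)$ entropy at most $C\Gamma\log(2/u)$ at radius $u\le1$ [13, Theorem 2.6.4]. For nonempty $I$, symmetrizing $T_I$ gives a Rademacher process whose metric is $\sqrt{H_I}$ times that of $L_2(\omega)$, where $\omega=H_I^{-1}\sum_{a\in I}\sum_iN_a^{-2}\delta_{X_{ai}}$. Dudley's entropy bound therefore gives
$$\mathbb ET_I\le C\sqrt{H_I}\int_0^1\sqrt{\Gamma\log(2/u)}\,du\le C\sqrt{\Gamma H_I}. \tag{4}$$

The measure $\widehat\nu_I-\nu_I$ has total mass zero. By complements and monotone limits, $T_I$ bounds its absolute value on the preimage under $f$ of every half-line. Integrating over level sets, we get $|\int\psi\circ f\,d(\widehat\nu_I-\nu_I)|\le MT_I$ for every monotone $\psi:\mathbb R\to[0,M]$. Changing the two arguments of $B_f$ one at a time yields
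$$|B_f(\widehat\nu_I,\widehat\nu_{I'})-B_f(\nu_I,\nu_{I'})|\le|I'|T_I+|I|T_{I'}. \tag{5}$$

We now use a dyadic decomposition of Rademacher–Menshov type. Let $2^{p-1}<k\le2^p$. At level $j=1,\dots,p$, cut $\{1,\dots,2^p\}$ into $2^j$ equal intervals and intersect them with $J$. Each pair $a<b$ in $J$ belongs to exactly one product $I\times I'$ of a left block and its right sibling. By bilinearity, (4), (5) and the Cauchy–Schwarz inequality,
$$\mathbb E\Phi\le C\sum_{j=1}^p2^{p-j}\sum_{I\text{ at level }j}\sqrt{\Gamma H_I}\le C\sum_{j=1}^p2^{p-j/2}\sqrt{\Gamma H_J}\le Ck\sqrt{\Gamma H_J}.$$
Changing $X_{ai}$ changes $\Phi$ by at most $k/N_a$, and the squares of these bounds sum to $k^2H_J$. McDiarmid's inequality proves (3).

*Step 2: random group sizes.* Set
$$H=\sum_a\frac1{n_a}\le\frac km,\qquad G=\max_z\sum_a\frac1{n_a\pi_a^z}\le\sum_a\frac{P\{Y=a\}}{\varepsilon m}=\frac1{\varepsilon m}.$$
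We show that, whenever $G\le1$, with probability at least $1-\delta/2$,
$$\sup_{\mathcal F}|\widehat A-A|\le\frac Ck\sqrt{(\Gamma+\ell)H},\qquad \sup_{\mathcal F}|\widehat\Delta-\Delta|\le\frac Ck\sqrt{(\Gamma+\ell)G}. \tag{6}$$
Take $x=\ell+\log10$. The first inequality follows from (3), since $\binom k2\ge k^2/4$.

For the second, fix $z$. Let $N_a$ be the size of cell $(a,z)$, with mean $M_a=n_a\pi_a^z$. Call $a$ *deficient* if $N_a<M_a/2$. These events are independent, and Chernoff's bound gives them probabilities at most $e^{-M_a/8}$. The Cauchy–Schwarz inequality gives $\sum_{a\in I}M_a\ge|I|^2/G$. Hence the probability of at least $y$ deficient rates is at most
$$\sum_{|I|\ge y}e^{-\sum_{a\in I}M_a/8}\le e^{-y^2/(16G)}\prod_a(1+e^{-M_a/16})\le e^{16G-y^2/(16G)},$$
where we used $e^{-u}\le1/u$. For $y=4\sqrt{G(x+16)}$ this is at most $e^{-x}$.

Outside this event, pairs containing a deficient rate contribute at most $ky$ to $\binom k2|\widehat A^z-A^z|$. For the other pairs, condition on all group labels and apply (3) to the set $J$ of nondeficient rates, for which $H_J\le2G$. Treating both values of $z$, we have excluded five events in all, each of probability at most $\delta/10$. This proves (6).

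Finally, $\mathcal E(\widehat f)\le2\sup_{\mathcal F}|\widehat L-L|$ and $\big||\widehat\Delta|-|\Delta|\big|\le1$. The theorem follows from (6). □

*Remark 1:* Suppose instead, as in [7], that $N$ independent triples are observed, and that $N\varepsilon\ge\max\{2k,4\log(2k/\delta)\}$. With probability at least $1-\delta/2$, every $n_a$ is at least $NP\{Y=a\}/2$. Then $H\le G\le2k/(N\varepsilon)\le1$. Applying (6) conditionally on the rates gives, with probability at least $1-\delta$,
$$\mathcal E(\widehat f)\le C(1+\lambda)\sqrt{\frac{\Gamma+\ell}{k\varepsilon N}}.$$
For $k=2$ this replaces the factor $\varepsilon^{-2}$ of [7] by $\varepsilon^{-1/2}$.

From now on $\phi$ is the step function of Section II. We measure the difference between the groups by
$$s(P)=\sup_{f\in\mathcal F}|\Delta(f)|.$$
It vanishes when the groups have the same distribution within each rate, as in the training and testing interpretation of [8]. With $1/0=\infty$, define
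$$\begin{aligned}\Psi_{\rm one}(s)&=\rho+\lambda\min\{s,\tau\},\\ \Psi_{\rm mix}(s)&=\rho+\min\{\lambda,1/s\}\min\{s,\tau\}+\lambda\min\{s,\tau_0\}.\end{aligned}$$

**Theorem 2:** In the setting of Section II there are two learners, neither using $s(P)$, with the following guarantees. Each holds for every $P$ with probability at least $1-\delta$.

(i) The first returns $\widetilde f\in\mathcal F$ with $\mathcal E(\widetilde f)\le C\Psi_{\rm one}(s(P))$.

(ii) The second returns an element $\widetilde Q$ of the set $\mathcal M$ of mixtures on $\mathcal F\cup(-\mathcal F)$, with
$$\mathcal E(\widetilde Q)\le\sup_{\mathcal M}L-L(\widetilde Q)\le C\Psi_{\rm mix}(s(P)).$$

*Proof of Theorem 2.* Write $s=s(P)$. We have $A(-f)=1-A(f)$ and $\Delta(-f)=-\Delta(f)$, and likewise for the empirical quantities. Thus both (6) and the bound $|\Delta|\le s$ extend to $\mathcal M$.

Suppose that $|\widehat A-A|\le\eta_1$ and $|\widehat\Delta-\Delta|\le\eta_2$ on a set $\mathcal G\subseteq\mathcal M$. Choose
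$$\widehat Q\in\arg\max_{\mathcal G}\big\{\widehat A-\lambda(|\widehat\Delta|-\eta_2)_+\big\},\qquad \xi=(|\widehat\Delta(\widehat Q)|-\eta_2)_+. \tag{7}$$
In each use below a maximizer exists, because the image of $\mathcal G$ under $(\widehat A,\widehat\Delta)$ is a finite set or the convex hull of one. Since $(|\widehat\Delta|-\eta_2)_+\le|\Delta|$ on $\mathcal G$,
$$A(\widehat Q)-\lambda\xi\ge\sup_{\mathcal G}L-2\eta_1,\qquad 0\le|\Delta(\widehat Q)|-\xi\le\min\{s,2\eta_2\}. \tag{8}$$
Consequently,
$$\sup_{\mathcal G}L-L(\widehat Q)\le2\eta_1+\lambda\min\{s,2\eta_2\}. \tag{9}$$
Taking $\mathcal G=\mathcal F$, $\eta_1=C\rho$ and $\eta_2=C\tau$ proves (i).

For (ii), split each $S_a$ by index into two halves. Each has at least $m/3$ observations, so $G\le1$ for both halves.

On the first half, apply (7) with $\mathcal G=\mathcal M$, $\eta_1=C\rho$ and $\eta_2=C\tau$. By Carathéodory's theorem we may take $\widehat Q$ with at most three atoms. Also choose $f_0\in\mathcal F$ maximizing $|\widehat\Delta|$. On the event (6), $s':=|\Delta(f_0)|\ge s-2\eta_2$. Let $\mathcal T$ be the set of mixtures of $\widehat Q$, $f_0$ and $-f_0$. We claim that
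$$\sup_{\mathcal M}L-\sup_{\mathcal T}L\le2\eta_1+\min\{\lambda,1/s\}\min\{s,2\eta_2\}. \tag{10}$$

The bound with coefficient $\lambda$ follows from (9). For the other, put $y=|\Delta(\widehat Q)|-\xi$. If $y=0$, (8) suffices. Otherwise set $t=y/(|\Delta(\widehat Q)|+s')$. Give weight $1-t$ to $\widehat Q$, and weight $t$ to one of $\pm f_0$ whose gap is zero or opposite in sign to $\Delta(\widehat Q)$. The resulting $Q'\in\mathcal T$ has $|\Delta(Q')|=\xi$ and $A(Q')\ge A(\widehat Q)-t$. Moreover,
$$t\le\frac y{y+s'}\le\frac{2\eta_2}{2\eta_2+s'}\le\frac{\min\{s,2\eta_2\}}s.$$
Together with (8), this proves (10).

Now condition on the first half. Up to sign, $\mathcal T$ involves at most four functions. Their level sets form four chains, which have at most $24<2^5$ traces on five points, so their VC-dimension is at most $4$. By (6), we may apply (7) to $\mathcal T$ on the second half with $\eta_1=C\rho$ and $\eta_2=C\tau_0$. Call the output $\widetilde Q$. Adding (9) for this step to (10) proves (ii), with total failure probability at most $\delta$. □

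We next show that these rates cannot be improved. Let $\mathcal P_s$ be the set of laws satisfying (2) and $s\le s(P)\le2s$. Define $\mathfrak M_{\rm mix}(s)$ as the infimum of all $u\ge0$ for which some learner returns a mixture $Q$ with
$$\sup_{P\in\mathcal P_s}\mathbb P\{\mathcal E(Q)>u\}\le\delta.$$
Define $\mathfrak M_{\rm one}(s)$ in the same way for learners that return one function. Both kinds of learner may know $s$, use internal randomness, and use functions outside $\mathcal F$.

**Theorem 3:** In the setting of Section II, let $\mathcal F$ be any VC-major class with $\Gamma\ge4$. Let $n_1=\dots=n_k=m$ and $0\le s\le1/500$.

(i) $\mathfrak M_{\rm mix}(s)\asymp\min\{1,\Psi_{\rm mix}(s)\}$.

(ii) If $\mathcal F$ is a vector space, or consists of $\{0,1\}$-valued functions, then $\mathfrak M_{\rm one}(s)\asymp\min\{1,\Psi_{\rm one}(s)\}$.

(iii) Over all laws satisfying (2), the minimax value for either kind of learner is $\asymp\min\{1,\rho+\lambda\min\{1,\tau\}\}$.

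*Proof of Theorem 3.* A constant function has $\mathcal E\le1/2$. Both functions $\Psi$ satisfy $\Psi(s')\le2\Psi(s)$ for $s\le s'\le2s$. Thus Theorems 1 and 2 give the upper bounds.

For the lower bounds we use the classical two-point and Fano methods [14]. We construct laws under which a good member of $\mathcal F$ has gap exactly zero. The difficulty is that shattering gives no control of the order within either side of a level set.

*Step 1: a linear family.* Let $W$ be a finite set shattered by the level sets of $\mathcal F$. Then every subset of $W$ is scored strictly above its complement in $W$ by some $f\in\mathcal F$. Let $U$ be a probability with support $W$, and use the mean, inner product and norm of $L_2(U)$. For any function $f$ set
$$r_f(x)=\sum_{x'\in W}U(x')\operatorname{sgn}(f(x)-f(x')),$$
and define $r_Q$ by averaging. These vectors have mean zero and entries in $[-1,1]$. If $f$ scores all of $I$ strictly above all of $I'$, both sets being nonempty, then
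$$\mathbb E_U[r_f\mid I]-\mathbb E_U[r_f\mid I']\ge U(I)+U(I'). \tag{11}$$
Indeed, every $x'$ contributes a nonnegative amount to the difference. By antisymmetry, those in $I$ contribute $U(I)$ in total, and those in $I'$ contribute $U(I')$.

For mean-zero $g,h$ with $\|g\|_\infty,\|h\|_\infty\le1/4$, define $P_{g,h}$ as follows. The rate $Y$ is uniform, and $Z$ is independent of $Y$ with $P\{Z=0\}=\pi:=k\varepsilon\le1/2$. For $a\le q:=\lfloor k/2\rfloor$,
$$\frac{d\mathcal D_a^0}{dU}=1+g+(1-\pi)h,\qquad \frac{d\mathcal D_a^1}{dU}=1+g-\pi h.$$
For $a>q$ both laws equal $U$. Then (2) holds. Pairs of rates on the same side of $q$ have AUC $1/2$, so
$$A(Q)=\tfrac12+\kappa\langle g,r_Q\rangle,\qquad \Delta(Q)=\kappa\langle h,r_Q\rangle,\qquad \kappa=\frac{q(k-q)}{k(k-1)}\in[\tfrac14,\tfrac12]. \tag{12}$$
All densities are at least $1/2$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we find that the laws of the whole sample under $(g,h)$ and $(g',h')$ satisfy
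$$\mathrm{KL}\le2qm\big(\|g-g'\|^2+\pi(1-\pi)\|h-h'\|^2\big)\le km\|g-g'\|^2+k^2\varepsilon m\|h-h'\|^2. \tag{13}$$

To prescribe $s(P)$, write $\|h\|_{\mathcal F}=\sup_{f\in\mathcal F}|\langle h,r_f\rangle|\le\|h\|_\infty$. Let $w\ne0$ have mean zero and be supported on points of mass at least $1/6$. Its positive and negative parts have the same integral, which is at least $\|w\|_\infty/6$. Score $\{w>0\}$ above its complement and apply (11) to single points. This gives $\|w\|_{\mathcal F}\ge\|w\|_\infty/18$.

We *normalize* such a $w$ by scaling it so that $\kappa\|w\|_{\mathcal F}=3s/2$. Since $s(P_{g,h})=\kappa\|h\|_{\mathcal F}$, we then have
$$3s\le\|w\|_\infty\le108s,\qquad \|h-w\|_\infty\le s\ \Longrightarrow\ P_{g,h}\in\mathcal P_s. \tag{14}$$
Such an $h$ automatically satisfies $\|h\|_\infty\le109s<1/4$. Below, $c$ is a sufficiently small universal constant.

*Step 2: the confidence terms.* Let $U$ be uniform on four shattered points, named $1,2,3,4$. Choose $f_1,f_2\in\mathcal F$ that score $\{1,2\}$ and $\{1,3\}$, respectively, above the remaining points. Put $r_i=r_{f_i}$. Both differences $r_i(1)-r_i(4)$ are positive, while the differences $r_i(2)-r_i(3)$ have opposite signs. Hence $r_1,r_2$ are linearly independent.

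Let $u_1,u_2$ be the dual basis of their span, so that $\langle u_i,r_j\rangle=\mathrm I(i=j)$. Only finitely many pairs $(r_1,r_2)$ can occur on four points, so $\|u_i\|_\infty\le C$. The mean-zero vectors form a three-dimensional space, so there is a normalized $w$ orthogonal to $r_1$ and $r_2$. Set
$$\alpha=c\min\{1,\sqrt{\ell/(km)}\},\qquad \gamma=c\min\{s,\tau_0,1/\lambda\},$$
$$h_1=w+\gamma u_2,\qquad h_2=w-\gamma u_1,\qquad g_{1,2}=\frac{\lambda\gamma}2(u_1+u_2)\pm\alpha(u_1-u_2).$$
For small $c$, both laws $P_{g_i,h_i}$ are well defined and lie in $\mathcal P_s$, and (13) gives $\mathrm{KL}\le\ell/4$.

Use the subscript $i$ for quantities under the $i$th law. We have $\langle h_i,r_i\rangle=0$, so $L_i(f_i)=\frac12+\kappa\theta$ with $\theta=\alpha+\lambda\gamma/2$. On the other hand, $g_1+g_2=\lambda(h_1-h_2)$, so (12) gives $L_1(Q)+L_2(Q)\le1$ for every $Q$. Therefore $\mathcal E_1(Q)+\mathcal E_2(Q)\ge2\kappa\theta$.

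The Bretagnolle–Huber inequality states that $\mathbb P_1(E)+\mathbb P_2(E^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $E$ [14, Chapter 2]. Take $E=\{\mathcal E_1(Q)\ge\kappa\theta\}$. Since $\frac12\delta^{1/4}>2\delta$, under one of the two laws the excess is at least $\kappa\theta$ with probability greater than $\delta$. Hence
$$\mathfrak M_{\rm one}(s)\ge\mathfrak M_{\rm mix}(s)\ge C^{-1}\min\Big\{1,\sqrt{\frac\ell{km}}+\lambda\min\{s,\tau_0\}\Big\}. \tag{15}$$
This proves (i) and (ii) when $\Gamma$ is below any fixed universal constant. We may therefore assume that $d=\lfloor(\Gamma-3)/2\rfloor$ exceeds a large universal constant. Put $\tau_d=\sqrt{d/(k^2\varepsilon m)}$.

*Step 3: the dimension terms.* Take a shattered set consisting of $y_1,y_2,y_3$, each of mass $1/6$, and $x_j,x_j'$ for $1\le j\le d$, each of mass $1/(4d)$. Identify $\sigma\in\{-1,1\}^d$ with the function equal to $\sigma_j$ at $x_j$, to $-\sigma_j$ at $x_j'$, and to zero at the $y_i$.

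Choose $f_\sigma\in\mathcal F$ that scores $\{y_1\}\cup\{\sigma=1\}$ above the rest, and write $r_\sigma=r_{f_\sigma}$. By (11) and $|r_\sigma|\le1$,
$$\tfrac18\le\langle\sigma,r_\sigma\rangle\le\tfrac12,\qquad r_\sigma(y_1)-r_\sigma(y_2)\ge\tfrac13. \tag{16}$$
The entries of $r_\sigma$ are multiples of $1/(12d)$, and $\langle\sigma,r_\sigma\rangle$ is a multiple of $1/(48d^2)$. Thus the quadruple
$$\big(r_\sigma(y_1),\,r_\sigma(y_2),\,r_\sigma(y_3),\,\langle\sigma,r_\sigma\rangle\big)$$
is constant on a set $\Sigma$ of at least $2^d/(Cd^5)$ sign vectors.

Consequently there are vectors $u,w$, independent of $\sigma$, such that
$$\langle u,r_\sigma\rangle=\langle\sigma,r_\sigma\rangle,\qquad \langle w,r_\sigma\rangle=0\qquad(\sigma\in\Sigma). \tag{17}$$
Here $u$ is a multiple of $1_{y_1}-1_{y_2}$, and $\|u\|_\infty\le9$ by (16). The vector $w$ is chosen in the two-dimensional space of mean-zero vectors supported on the $y_i$, and is normalized. Set
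$$\alpha=c\min\{1,\sqrt{d/(km)}\},\qquad \gamma=c\min\{s,\tau_d\},\qquad \mu=\min\{\lambda,c/s\},$$
$$h_*=w-\gamma u,\qquad g_*=-\mu h_*,\qquad h_\sigma=h_*+\gamma\sigma,\qquad g_\sigma=g_*+\alpha\sigma.$$
For small $c$, (14) shows that these pairs define laws in $\mathcal P_s$.

Let $\sigma\in\Sigma$. Under $(g_\sigma,h_\sigma)$, (17) gives $\Delta(f_\sigma)=0$. Also $g_\sigma+\mu h_\sigma=\theta\sigma$, where now $\theta=\alpha+\mu\gamma$. Since $L\le A+\mu\Delta$,
$$L_\sigma(Q)\le\tfrac12+\kappa\theta\langle\sigma,r_Q\rangle,\qquad L_\sigma(f_\sigma)\ge\tfrac12+\kappa\theta/8. \tag{18}$$
Thus the excess is at least $\kappa\theta/16$ outside the event $E=\{\langle\sigma,r_Q\rangle\ge1/16\}$.

Draw $\sigma$ uniformly from $\Sigma$. Let $p$ be the probability of $E$ when the sample comes from $(g_\sigma,h_\sigma)$, and $p_*$ its probability when the sample comes independently from $(g_*,h_*)$.

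For fixed $Q$, the sum $\langle\sigma,r_Q\rangle$ is linear in the $\sigma_j$, with coefficients at most $1/(2d)$ in absolute value. Hoeffding's inequality on the full cube therefore gives
$$p_*\le Cd^5e^{-d/128}\le e^{-d/256}.$$
By (13), the divergence between the two experiments is at most $c^2d$. Data processing applied to $E$ gives $p\log(1/p_*)\le c^2d+\log2$. Hence $p\le1/2$ for small $c$ and large $d$. For some $\sigma\in\Sigma$, the excess is then at least $\kappa\theta/16$ with probability at least $1/2>\delta$. This proves
$$\mathfrak M_{\rm mix}(s)\ge C^{-1}\Big(\min\Big\{1,\sqrt{\frac d{km}}\Big\}+\min\{\lambda,1/s\}\min\{s,\tau_d\}\Big).$$
Since $d\asymp\Gamma$ and $\tau\asymp\tau_0+\tau_d$, combining this with (15) proves (i).

*Step 4: learners that return one function.* Under the hypothesis of (ii), we can choose every $f_\sigma$ so that $f_\sigma(y_2)=f_\sigma(y_3)$. For $\{0,1\}$-valued functions this is automatic. For a vector space, the restrictions of the functions $f-t$ fill $\mathbb R^W$. Otherwise some nonzero $\zeta$, necessarily of mean zero, would be orthogonal to all of them. Choosing $\{f>t\}\cap W=\{\zeta>0\}$ would then give $\langle\zeta,f-t\rangle>0$, a contradiction.

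Repeat Step 3 with these functions, taking $w$ to be a normalized multiple of $1_{y_2}-1_{y_3}$. Replace $\gamma$ and $g_*$ by
$$\gamma=c\min\{s,\tau_d,1/\lambda\},\qquad g_*=\lambda\gamma u.$$
The resulting laws are again well defined and lie in $\mathcal P_s$.

For an arbitrary function $f$, (11) and (14) show that either $\langle w,r_f\rangle=0$ or $|\langle w,r_f\rangle|\ge s/6$. Meanwhile $\gamma|\langle\sigma-u,r_f\rangle|\le9\gamma\le s/12$. In both cases,
$$|\langle h_\sigma,r_f\rangle|\ge\gamma|\langle\sigma-u,r_f\rangle|.$$
It follows that
$$L_\sigma(f)\le\tfrac12+\kappa\langle g_\sigma+\lambda\gamma(\sigma-u),r_f\rangle=\tfrac12+\kappa(\alpha+\lambda\gamma)\langle\sigma,r_f\rangle,$$
with equality at $f_\sigma$ for $\sigma\in\Sigma$. So (18) holds for single functions with $\theta=\alpha+\lambda\gamma$. The testing argument is unchanged, and gives $\mathfrak M_{\rm one}(s)\ge\kappa(\alpha+\lambda\gamma)/16$. Together with (15), this proves (ii).

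Finally, take $s=\min\{1/500,\tau\}$ in (i). The middle term of $\Psi_{\rm mix}(s)$ becomes $\min\{\lambda s,1\}$. This gives the lower bound in (iii) for mixtures, and hence also for single functions. □

## IV. CONCLUSION AND DISCUSSION

For equal sample sizes and every class with $\Gamma\ge4$, the estimator of [8] is minimax optimal over all laws satisfying (2) whenever $\rho+\lambda\min\{1,\tau\}\le1$.

The size of the gap between the groups gives a finer picture. Suppose that $\lambda\ge1$ and $\lambda\tau\le1$. Under the hypotheses of Theorem 3(ii), the minimax orders are as follows.

| Size of the gap | One function | Mixture |
|---|---|---|
| $s\le\tau$ | $\rho+\lambda s$ | $\rho+\lambda s$ |
| $\tau\le s\le1/\lambda$ | $\lambda\tau$ | $\lambda\tau$ |
| $s\ge1/\lambda$ | $\lambda\tau$ | $\tau/s+\lambda\tau_0$ |

For mixtures, intermediate gaps are the hardest. A small gap makes the penalty unimportant, while a large gap supplies a cheap way to correct it. When $\lambda s\ge\tau/\tau_0$, the two columns differ by a factor of order $\sqrt{1+\Gamma/\log(1/\delta)}$.

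Zhu and Hua [8] also asked about the statistical behavior of the logistic relaxation. Taking $\phi(x)=1/(1+e^{-x})$ in Theorem 1 bounds the excess risk for that relaxed criterion, with no bound on the size of the scores. It does not assert that maximizing the relaxation also maximizes the original criterion.

Our learners assume exact empirical optimization, and we make no claim about their running time. Sharp rates for arbitrary unequal sample sizes remain open, as does the extension of Theorem 3(ii) to all VC-major classes.
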